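\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\vspace{.1in}\noindent\textbf{#1}}

\title{Nearly Tight Trade-offs for Effective Resistances\\ without Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Chen and Peng showed that approximating the effective resistance $R_G(s,t)$ of a single edge may require reading a constant fraction of the graph. Known sketches with worst-case guarantees avoid this by storing at least one word per vertex. We determine what is possible between these two extremes. Let $G$ be a connected simple unweighted graph with $n$ vertices and $m$ edges in the adjacency list model, and let $Q(k)=\min\{m/k,(n/k)^2\}$.
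\begin{enumerate}
\item For every $k\le n$ and fixed $\epsilon>0$, nearly linear preprocessing gives an index of $\tilde O(k)$ bits with which the resistance of \emph{any} pair can be approximated within $1\pm\epsilon$ using $\tilde O(Q(k))$ queries. For adjacent pairs the running time is also $\tilde O(Q(k))$. For small fixed $\epsilon$ and $k$ at most a small constant times $n$, every $k$-bit index needs $\Omega(Q(k))$ queries in the worst case.
\item With no index, and for any constant degree bound of at least $3$, an $\ell$-approximation of the total effective resistance has query complexity $\tilde\Theta(\min\{n,(n/\ell)^2\})$, for $\ell$ up to a small constant times $n$.
\end{enumerate}
The second result uses a multiplicative estimate of the normalized Laplacian spectrum. For $2\le k\le n/2$, with no degree bound and no index, $\tilde O(Q(k))$ queries give a number between $\lambda_k/O(\log n)$ and $\lambda_{2k}$, however small these eigenvalues are.
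\end{abstract}

\section{Introduction}

Regard each edge of a graph $G$ as a unit resistor. The effective resistance $R_G(s,t)$ is the voltage needed to drive one unit of current from $s$ to $t$. It determines commute times, the edge probabilities of random spanning trees, and the sampling rates used in spectral sparsification \cite{LP,SS}. On a massive graph one would like to estimate it after looking at only a small part of the input.

Local algorithms do this on expanders \cite{AKP,PLYG,YLLW}. Cai, Chen and Peng \cite{CCP} asked what happens on general graphs and found a simple obstruction. Join two expanders by the edge $(s,t)$, so that $R_G(s,t)=1$. Switching the endpoints of two random edges, one on each side, lowers the resistance by a constant, and detecting the switch takes $\Omega(m)$ queries.

An algorithm for all graphs therefore needs some information prepared in advance. The sketch of Spielman and Srivastava \cite{SS} is enough, but it stores a vector for every vertex, so on a sparse graph it is larger than the graph. We ask how much has to be stored when the graph itself can still be queried. An \emph{index} is a bit string computed from $G$ before $s$ and $t$ are known. The query algorithm reads the index and has adjacency list access to $G$.

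Throughout, graphs are connected, simple and unweighted, $\tilde O$ hides powers of $\log n$, and
\[
Q(k):=\min\{m/k,\ (n/k)^2\}.
\]

\head{Sublinear indexes.} Our main result gives sublinear space and a sublinear number of queries at once, for every graph and every pair.

\begin{theorem}\label{thm:upper}
Given $G$, an integer $k\in[1,n]$ and $\epsilon\in[1/n,1/2]$, one can compute in time $\tilde O(m/\epsilon^2)$ an index of $O(k\epsilon^{-2}\log^3 n)$ bits that has the following property with high probability. For every pair $s\ne t$, with high probability over its own coins, the query algorithm outputs $(1\pm\epsilon)R_G(s,t)$, makes $\tilde O(Q(k)/\epsilon^2)$ queries, and runs in time
\[
\tilde O\big((1+R_G(s,t))\,Q(k)/\epsilon^2+1/\epsilon^4\big).
\]
\end{theorem}

For fixed $\epsilon$, for example, $\tilde O(\sqrt m)$ bits and $\tilde O(\sqrt m)$ queries suffice. So do $\tilde O(n^{2/3})$ bits and $\tilde O(n^{2/3})$ queries, whatever the density. Adjacent pairs, the case studied in \cite{CCP}, have $R_G(s,t)\le1$, so for them the time matches the query bound. For small fixed $\epsilon$, the whole trade-off is optimal up to logarithmic factors.

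\begin{theorem}\label{thm:lower}
There are constants $c,\epsilon_0>0$ such that the following holds for all $m\ge n$ and $1\le k\le cn$. Suppose that, on graphs with at most $n$ vertices and $m$ edges, an index of $k$ bits allows one to output $(1\pm\epsilon_0)R_G(s,t)$ with probability $0.6$ for each adjacent pair. Then the query algorithm makes $\Omega(Q(k))$ queries in the worst case. For $m=n$ the hard graphs have maximum degree $3$.
\end{theorem}

One consequence of Theorem~\ref{thm:upper} is that the lower bound of \cite{CCP} depends on the adjacency lists being in an unhelpful order.

\begin{corollary}\label{cor:order}
Fix $\epsilon>0$. There is a local algorithm with the following property. The adjacency lists of any graph on $[n]$ with minimum degree at least $2$ can be reordered so that, with no index, the algorithm outputs $(1\pm\epsilon)R_G(s,t)$ for any given pair using $\log^{O(1)}n$ queries, with high probability.
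\end{corollary}

\head{Total effective resistance.} Our other results use no preprocessing. The total effective resistance, or Kirchhoff index, is $R_{tot}(G)=\sum_{u<v}R_G(u,v)$. It is shown in \cite{CCP} that any ratio below $2$ needs $\Omega(n)$ queries on graphs of degree $2$. Their bound for a larger ratio $\ell$ uses graphs of degree at least $\ell$. We determine the trade-off for bounded degree.

\begin{theorem}\label{thm:total}
Fix $d\ge3$. There is a constant $c>0$ such that, for large $n$ and $1\le\ell\le cn$, the query complexity of $\ell$-approximating $R_{tot}(G)$ with probability $0.6$, on graphs with at most $n$ vertices and maximum degree at most $d$, is
\[
\Omega\big(\min\{n,(n/\ell)^2\}\big)\qquad\text{and}\qquad \tilde O\big(\min\{n,(n/\ell)^2\}\big).
\]
\end{theorem}

Thus sublinear algorithms begin at ratio about $\sqrt n$, already for degree $3$.

\head{Eigenvalues of general graphs.} Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian. Sublinear algorithms for the spectral density \cite{CKSV,BKM} have additive error. They do not give an estimate of $\sum_{i>1}1/\lambda_i$, a contrast pointed out in \cite{CCP}. We show that multiplicative estimates are possible if some slack in the position of the eigenvalue is allowed.

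\begin{theorem}\label{thm:eig}
Given integers $2\le k\le n/2$ and $1\le a\le\log_2 n$, an algorithm making $2^{O(a)}\tilde O(Q(k))$ queries outputs, with probability $0.8$, a number $\hat\lambda$ such that
\[
\frac{\lambda_k}{O\big(1+a^{-1}\log(n/k)\big)}\le\hat\lambda\le\lambda_{2k}.
\]
\end{theorem}

The query bound does not depend on the size of $\lambda_k$. Taking $a=1$ gives a logarithmic ratio. For any fixed $\delta>0$, a constant ratio costs an extra factor $(n/k)^\delta$. The algorithms in Theorems~\ref{thm:total} and~\ref{thm:eig} run in polynomial time, and we claim sublinear bounds only for their queries.

\subsection{Related Work}

Cui, Wei and Yang \cite{CWY} determined the query complexity of additive resistance estimation in terms of the spectral gap, up to logarithmic factors. Their bound reaches $m$ when the gap is of order $1/m$. Resistance sketches \cite{SS,JS,LS,DKS} need no access to the graph and take $\Omega(n)$ words.

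Liao et al.\ \cite{Liao} proposed storing a Schur complement on a set of landmarks and answering queries with random walks absorbed at the landmarks. Our index has the same architecture. The cost of their method depends on how easily the chosen landmarks are reached. Durfee et al.\ \cite{DGGP} used random terminals to limit the number of distinct edges that such a walk sees, and we use this idea as well.

The closest technique is due to Goranci, Kyng, Probst Gutenberg, Zhao and Z\"ocklein \cite{GKPZZ}, who maintain effective resistances under edge insertions. They combine Foster's identity, a leave-one-out argument and multiplicative weights to obtain \emph{terminal-robust} sets. Lemma~\ref{lem:landmarks} follows their argument, with two changes that a tight trade-off requires. First, we apply the leave-one-out bound to a volume term too. This bounds it by $O(m/k)$, where their hitting-set estimate gives $\tilde O((m/k)^2)$. Second, we only ask that most sets be good for each vertex. This takes $O(\log n)$ sets and nearly linear time, where their construction has factors polynomial in $m/k$. To our knowledge, no worst-case trade-off between sublinear index size and queries was previously known for resistances in general graphs.

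Theorem~\ref{thm:lower} combines the edge switch of \cite{CCP} with a standard counting argument for algorithms with advice (cf.\ \cite{Yao}). Theorem~\ref{thm:eig} uses traces of powers of the walk matrix, as in \cite{CKSV}. To estimate them cheaply we combine the re-rooting of closed walks, familiar from loop measures \cite{LL}, with the random exploration budget that Chazelle, Rubinfeld and Trevisan \cite{CRT} used to count components.

\head{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:landmarks} constructs the landmark sets. Sections~\ref{sec:index} and~\ref{sec:lower} prove the upper and lower bounds for indexes. Section~\ref{sec:eig} treats eigenvalues, and Section~\ref{sec:total} applies the result to the total effective resistance.

\section{Preliminaries}\label{sec:prelim}

We write $a=b\pm c$ for $|a-b|\le c$. As in \cite{CCP}, an $\ell$-approximation of $b$ is a number in $[b/\ell,b]$. ``With high probability'' means with probability $1-O(1/n)$.

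\head{Graphs and queries.} The vertex set is $V=[n]$, and $n$ and $m$ are known. A query returns the degree $d(v)$ of a vertex, the $i$-th neighbor of a vertex, or a uniformly random vertex. Our algorithms remember the answers, so a repeated degree or neighbor query is counted once. Let $A$, $D$ and $B$ be the adjacency, degree and signed incidence matrices, and let $L=D-A=B^\top B$. We write $\lambda_i$ for the eigenvalues of $D^{-1/2}LD^{-1/2}$ and $\lambda_i(L)$ for those of $L$. Recall that $n^{-3}\le\lambda_i\le2$ for $i\ge2$, and that $\lambda_i(L)\le\lambda_i\max_v d(v)$.

\head{Resistances and absorbed walks.} Put $\phi(v)=BL^\dagger\one_v$. Then
\[
R_G(s,t)=(\one_s-\one_t)^\top L^\dagger(\one_s-\one_t)=\|\phi(s)-\phi(t)\|^2 .
\]
Let $X_0,X_1,\dots$ be the simple random walk. For nonempty $Z\subseteq V$, let $\tau(Z)=\min\{i\ge0:X_i\in Z\}$. Let $K_Z$ be the inverse of the principal submatrix of $L$ on $V\setminus Z$, padded with zeros. For $s\notin Z$, let $h_{Z,s}(v)$ be the probability that the walk from $v$ reaches $s$ before $Z$. For $s\in Z$, let $h_{Z,s}=0$. We use the following standard facts \cite{LP}.

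\begin{lemma}\label{lem:facts}
For every graph $G$ the following hold.
\begin{enumerate}
\item $R_G$ is a metric, and $R_G(s,t)$ is the least energy of a unit $s$-$t$ flow. For $s\ne t$ we have $1/n\le R_G(s,t)\le\min\{\mathrm{dist}(s,t),2/\lambda_2(L)\}$. Also $R_{tot}(G)=n\sum_{i\ge2}1/\lambda_i(L)$.
\item The walk from $s$ makes $d(v)K_Z(s,v)$ expected visits to $v$ before time $\tau(Z)$. Moreover $K_Z(s,v)=K_Z(s,s)h_{Z,s}(v)$.
\item $K_Z(s,s)$ is the resistance between $s$ and $Z$ after $Z$ is contracted. In particular it is at most $R_G(s,z)$ for every $z\in Z$.
\item If $Y\subseteq V$ and $|Y|\ge2$, then
\[
\sum_{s\in Y}\frac{\E_s\big[R_G(s,X_{\tau(Y\setminus\{s\})})\big]}{K_{Y\setminus\{s\}}(s,s)}=2(|Y|-1).
\]
\end{enumerate}
\end{lemma}

Property 4 is Foster's identity for the Schur complement on $Y$. That network preserves resistances, and its conductance between $s$ and $z$ is $\Pr_s[X_{\tau(Y\setminus\{s\})}=z]/K_{Y\setminus\{s\}}(s,s)$.

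\head{Linear algebra.} Both $L^\dagger$ and $K_Z$ can be applied to a vector in time $\tilde O(m)$, to inverse polynomial accuracy \cite{ST}. A scaled random sign matrix $\Pi$ with $O(\epsilon^{-2}\log n)$ rows preserves all squared distances among $n$ fixed points within $1\pm\epsilon$, except with inverse polynomial probability \cite{Ach}. Together these give constant-factor approximations of any $n$ resistances in time $\tilde O(m)$ \cite{SS}. Every quantity that we need to relative accuracy lies between $n^{-O(1)}$ and $n^{O(1)}$. So $O(\log n)$ bits per number suffice, and we describe solves and stored numbers as exact.

\section{Landmark Sets}\label{sec:landmarks}

The index will store a projection of $\phi$ on a small set $Z$ of landmarks. A walk from $s$ should reach $Z$ quickly, and the value of $\phi$ at the landmark it reaches should have small variance. In this section we measure both requirements by one cost and construct sets of small cost.

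Fix $k$, and define
\[
\psi_Z(v)=\E_v[\phi(X_{\tau(Z)})],\qquad
\Gamma_Z(v)=\sum_{v'\sim v}\|\psi_Z(v')-\psi_Z(v)\|^2,\qquad
\omega(v)=k\Big(\frac{d(v)}{2m}+\frac1n\Big).
\]
Thus $\psi_Z$ agrees with $\phi$ on $Z$ and is harmonic elsewhere, and $\omega(V)=2k$. Let
\[
\cost_Z(s)=\sum_{v}h_{Z,s}(v)\big(\Gamma_Z(v)+\omega(v)\big).
\]

\begin{lemma}\label{lem:landmarks}
Let $Z_0\subseteq V$ have at most $4k$ vertices, and let $N=\Theta(\log n)$ with a sufficiently large constant. In time $\tilde O(m)$ one can compute nonempty sets $Z_1,\dots,Z_N\supseteq Z_0$ of size at most $5k$ such that, with high probability, every vertex $s$ has $\cost_{Z_j}(s)\le4800$ for at least $0.95N$ indices $j$.
\end{lemma}

\begin{proof}
We first bound a sum of costs. Let $s\notin Z$. Until time $\tau(Z)$ the process $\psi_Z(X_i)$ is a martingale, and a step from $v$ has expected squared length $\Gamma_Z(v)/d(v)$. By Property 2 of Lemma~\ref{lem:facts},
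\[
K_Z(s,s)\sum_v h_{Z,s}(v)\Gamma_Z(v)=\E_s\|\phi(X_{\tau(Z)})-\psi_Z(s)\|^2\le\E_s\big[R_G(s,X_{\tau(Z)})\big].
\]
The inequality holds because the mean $\psi_Z(s)$ minimizes the expected squared distance, so it does no worse than $\phi(s)$. For a set $Y$ with $|Y|\ge2$, the functions $h_{Y\setminus\{s\},s}$, $s\in Y$, sum to $1$. Property 4 now gives
\begin{equation}\label{eq:sum}
\sum_{s\in Y}\cost_{Y\setminus\{s\}}(s)\le2(|Y|-1)+2k .
\end{equation}

Next let $\pi$ be any distribution on $V$. Draw $y_0,\dots,y_k$ independently from $\pi$. Put $Y=Z_0\cup\{y_0,\dots,y_k\}$ and $Y_i=Z_0\cup\{y_j:j\ne i\}$. If $y_i\in Y_i$, then $\cost_{Y_i}(y_i)=0$. The other $y_i$ are distinct and satisfy $Y_i=Y\setminus\{y_i\}$. Since $|Y|\le5k+1$, inequality \eqref{eq:sum} gives $\sum_i\cost_{Y_i}(y_i)\le12k$. All $k+1$ terms have the same distribution. Hence, if $Z$ consists of $Z_0$ and $k$ samples from $\pi$,
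\begin{equation}\label{eq:markov}
\E_{Z,\,s\sim\pi}[\cost_Z(s)]\le12,\qquad\text{so}\qquad\Pr_{Z,\,s\sim\pi}[\cost_Z(s)>1200]\le0.01 .
\end{equation}

For a given $Z$, all costs can be estimated within a factor $2$ in time $\tilde O(m)$. Indeed, for $s\notin Z$,
\[
\cost_Z(s)=\big(K_Z(\Gamma_Z+\omega)\big)(s)\big/K_Z(s,s).
\]
The denominators are resistances in the contracted graph. For the numerators, draw a projection $\Pi$ with $O(\log n)$ rows, and compute $\Pi\phi$ and its harmonic extension $\Pi\psi_Z$ by $O(\log n)$ solves. This gives every $\Gamma_Z(v)$ within a factor $1.1$. One more solve finishes the computation, since $K_Z$ has nonnegative entries.

Now give every vertex weight $1$. In round $j=1,\dots,N$, let $\pi$ be proportional to the weights and draw $Z_j$ as in \eqref{eq:markov}. Then double the weight of each vertex whose estimated cost exceeds $2400$. With high probability all estimates are correct, and for the analysis we freeze the weights at the first incorrect one. A doubled vertex has cost above $1200$. So by \eqref{eq:markov} the expected final total weight is at most $n\cdot1.01^N$. On the other hand, a vertex of cost above $4800$ in more than $0.05N$ rounds would end with weight at least $2^{0.05N}\ge1.035^N$. By Markov's inequality, such a vertex exists with probability at most $n(1.01/1.035)^N\le1/n$.
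\end{proof}

\section{Approximation Algorithm with an Index}\label{sec:index}

In this section we prove Theorem~\ref{thm:upper}. The resistance $R_G(s,t)$ is the sum of two terms: the resistance with $Z$ contracted, and $\|\psi_Z(s)-\psi_Z(t)\|^2$. Estimating $\psi_Z(s)$ and $\psi_Z(t)$ separately is not accurate enough, because $s$ and $t$ may be much closer to each other than to $Z$. We therefore stop the walks from $s$ at $t$ as well, and vice versa. This brings the variance down to $O(R_G(s,t))$. It also introduces the unknown vectors $\psi_Z(t)$ and $\psi_Z(s)$ as endpoint values, and we combine the two samples so that these are not needed.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We obtain relative error $O(\epsilon)$, which is enough after rescaling $\epsilon$.

\head{The index.} Put each vertex $v$ into $Z_0$ independently with probability $\min\{1,\omega(v)\}$, and repeat until $|Z_0|\le4k$. Each attempt succeeds with probability at least $1/2$. The following claim and the next one are proved in Section~\ref{sec:claims}.

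\begin{claim}\label{clm:hit}
With high probability, $Z_0$ has the following two properties.
\begin{enumerate}
\item For every start vertex, with probability at least $1-n^{-8}$, the set $U$ visited before time $\tau(Z_0)$ has $\omega(U)\le10\ln n$. Here $\tau(\emptyset)=\infty$.
\item Every vertex of degree at least $24(n/k)\ln n$ has at least a $k/(2n)$ fraction of its neighbors in $Z_0$.
\end{enumerate}
\end{claim}

Apply Lemma~\ref{lem:landmarks}, with $N$ a multiple of $20$. For each $Z\in\{Z_1,\dots,Z_N\}$, draw a fresh projection $\Pi$ with $O(\epsilon^{-2}\log n)$ rows. With high probability it preserves the squared distances among the points $\psi_Z(v)$, $v\in V$, within $1\pm\epsilon$. Store $Z$ as a sorted list, together with $\Pi\phi(z)$ for each $z\in Z$. This takes $O(k\epsilon^{-2}\log^3n)$ bits and time $\tilde O(m/\epsilon^2)$. From now on, fix an index for which all these high-probability events hold.

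\head{The estimate from one set.} Given $s\ne t$ and one of the sets $Z$, do the following.
\begin{enumerate}
\item Run $M=\lceil C/\epsilon^2\rceil$ independent walks from $s$, each stopped at time $\tau(Z\cup\{t\})$. Here $C$ is a large constant.
\item Let $\hat r_s$ be the average number of visits to $s$ before stopping, divided by $d(s)$. Let $\hat p_s$ be the fraction of walks whose endpoint is not $t$. Let $y_s$ be $1/M$ times the sum of $\Pi\phi(z)$ over the endpoints $z$ of those walks.
\item Obtain $\hat r_t,\hat p_t,y_t$ in the same way, with $s$ and $t$ exchanged.
\item Put $\theta=\hat p_s+\hat p_t-\hat p_s\hat p_t$. Let $(\alpha_s,\alpha_t)=(\hat p_t/\theta,\hat p_s/\theta)$, or $(1,0)$ if $\theta=0$. Output
\[
\hat R=\alpha_s\hat r_s+\alpha_t\hat r_t+\|\alpha_sy_s-\alpha_ty_t\|^2 .
\]
\end{enumerate}

\begin{claim}\label{clm:est}
Write $R=R_G(s,t)$, and suppose that $\cost_Z(s)$ and $\cost_Z(t)$ are at most $4800$. With probability at least $0.95$, we have $\hat R=(1\pm O(\epsilon))R$ and the walks take $O(M(1+R)Q(k)\log n)$ steps in total.
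\end{claim}

\head{The query algorithm.} Run the $N$ estimates in parallel, one step of each in turn. Stop when $0.8N$ of them have finished, and output their median.

Claim~\ref{clm:est} applies to at least $0.9N$ of the sets. By a Chernoff bound, with high probability its conclusion holds for at least $0.8N$ sets. Then at most $0.2N$ of the finished estimates are inaccurate, so their median is accurate. The time bound also follows, since a step costs $\tilde O(1)$ and an endpoint costs $\tilde O(\epsilon^{-2})$.

It remains to count queries. Every set $Z$ contains $Z_0$. By Claim~\ref{clm:hit}, with high probability each of the $2MN$ walks visits a set $U$ with $\omega(U)\le10\ln n$ before it stops. Such a set has total degree $O((m/k)\log n)$ and size $O((n/k)\log n)$. Every step except the last follows an edge inside $U$. So the walk makes $O(\min\{\sum_{v\in U}d(v),|U|^2\})=\tilde O(Q(k))$ distinct queries.
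\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Choose $k=\Theta(\epsilon^2n/\log^3n)$ so that a good index has at most $n$ bits. Encode its $i$-th bit by whether the first two neighbors of vertex $i$ are listed in increasing order. A bit can then be read with two queries, and the distribution of a random walk is unchanged. Since $Q(k)\le(n/k)^2=\log^{O(1)}n$, the query algorithm visits $\log^{O(1)}n$ distinct vertices. It reads $\log^{O(1)}n$ bits for each of them.
\end{proof}

\subsection{Proofs of Claim~\ref{clm:hit} and Claim~\ref{clm:est}}\label{sec:claims}

\begin{proof}[Proof of Claim~\ref{clm:hit}]
Conditioning on $|Z_0|\le4k$ at most doubles the failure probability, so we ignore it. Fix an infinite trajectory. If its visited set ever has $\omega$-weight above $10\ln n$, consider the first such set. It misses $Z_0$ with probability at most $n^{-10}$, and if it meets $Z_0$ then $\omega(U)\le10\ln n$. So the sum over all start vertices of the conditional failure probabilities, given $Z_0$, has expectation at most $n^{-9}$. Markov's inequality gives the first property.

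Each vertex lies in $Z_0$ with probability at least $k/n$. By a Chernoff bound, a given vertex violates the second property with probability at most $n^{-3}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:est}]
Write $\psi=\psi_Z$, $\chi=\one_s-\one_t$, $u=K_Z\chi$ and $\Delta=\psi(s)-\psi(t)$. We first verify that
\begin{equation}\label{eq:split}
R=u(s)-u(t)+\|\Delta\|^2 .
\end{equation}
The vector $\sigma=\chi-Lu$ sums to zero and is supported on $Z$. Since $u$ vanishes on $Z$ and $L\psi$ vanishes off $Z$,
\[
BL^\dagger\sigma=\sum_v\sigma(v)\psi(v)=\Delta-\sum_vu(v)(L\psi)(v)=\Delta .
\]
Hence $\phi(s)-\phi(t)=Bu+\Delta$. The inner product of the two summands is $u^\top\sigma=0$, and $\|Bu\|^2=u^\top Lu=u(s)-u(t)$. This proves \eqref{eq:split}. Property 2 of Lemma~\ref{lem:facts} gives $u(s)\ge0\ge u(t)$. So $|u(s)|$, $|u(t)|$ and $\|\Delta\|^2$ are all at most $R$.

By Properties 2 and 3, the expected number of visits to $v$ by one stopped walk from $s$ is
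\begin{equation}\label{eq:visits}
d(v)K_{Z\cup\{t\}}(s,v)\le R\,d(v)\,h_{Z,s}(v).
\end{equation}
Both sides are zero if $s\in Z$.

\emph{Sampling errors.} Let $r_s=\E\hat r_s$ and $p_s=\E\hat p_s$. By \eqref{eq:visits}, $r_s\le R$. The number of visits to $s$ is geometric or identically zero, so $\hat r_s$ has variance at most $R^2/M$. The variance of $\hat p_s$ is at most $1/M$. The vector
\[
\xi_s=y_s+(1-\hat p_s)\Pi\psi(t)-\Pi\psi(s)
\]
is the average displacement of the martingale $\Pi\psi(X_i)$ over the $M$ stopped walks. It has mean zero, and \eqref{eq:visits} gives
\[
\E\|\xi_s\|^2\le\frac{(1+\epsilon)R}{M}\sum_vh_{Z,s}(v)\Gamma_Z(v)=O(R/M).
\]
Define $r_t,p_t,\xi_t$ symmetrically. For large $C$, Chebyshev's inequality shows that with probability $0.98$,
\begin{equation}\label{eq:errors}
|\hat r_x-r_x|\le\epsilon R,\qquad|\hat p_x-p_x|\le\epsilon,\qquad\|\xi_x\|\le\epsilon\sqrt R\qquad\text{for }x\in\{s,t\}.
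\end{equation}

\emph{Accuracy.} Whatever the samples are, $\alpha_s,\alpha_t\in[0,1]$ and
\begin{equation}\label{eq:alpha}
\alpha_s+\alpha_t(1-\hat p_t)=1=\alpha_t+\alpha_s(1-\hat p_s).
\end{equation}
We have $u(x)=\E_x\sum_{i<\tau(Z)}\chi(X_i)/d(X_i)$. The strong Markov property therefore gives
\[
r_s=u(s)-(1-p_s)u(t),\qquad r_t=-u(t)+(1-p_t)u(s).
\]
Combining these identities and the definitions of $\xi_s,\xi_t$ with \eqref{eq:alpha}, we obtain
\begin{align*}
\alpha_sr_s+\alpha_tr_t&=u(s)-u(t)+\alpha_t(\hat p_t-p_t)u(s)-\alpha_s(\hat p_s-p_s)u(t),\\
\alpha_sy_s-\alpha_ty_t&=\Pi\Delta+\alpha_s\xi_s-\alpha_t\xi_t .
\end{align*}
Under \eqref{eq:errors}, the first line gives $\alpha_s\hat r_s+\alpha_t\hat r_t=u(s)-u(t)\pm4\epsilon R$. The second gives $\|\alpha_sy_s-\alpha_ty_t\|^2=\|\Delta\|^2\pm O(\epsilon R)$. By \eqref{eq:split}, $\hat R=(1\pm O(\epsilon))R$.

\emph{Number of steps.} Summing \eqref{eq:visits} over $v$, the expected length of a walk from $s$ is at most $R\,(2m/k)\,\cost_Z(s)$. For a second bound, separate the vertices at degree $24(n/k)\ln n$. By Claim~\ref{clm:hit}, each step from a vertex of at least this degree ends the walk with probability at least $k/(2n)$. So there are at most $2n/k$ such steps in expectation. By \eqref{eq:visits}, the other steps number at most
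\[
24(n/k)\ln n\cdot R\sum_vh_{Z,s}(v)\le24(n/k)^2\ln n\cdot R\,\cost_Z(s)
\]
in expectation. The smaller of the two bounds is $O((1+R)Q(k)\log n)$, and the same holds for $t$. Markov's inequality gives the stated total with probability $0.98$.
\end{proof}

\section{Lower Bound for Indexes}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by placing many independent instances of the switching construction in one graph. A short index cannot describe them all, and a few queries say little about any one of them.

We first describe a building block that is also used in Section~\ref{sec:total}. For every $b\ge2$ there is a cubic graph on $2b$ vertices with $\lambda_2(L)$ bounded below by an absolute constant. For large $b$ this follows from \cite{Fri}, and for small $b$ any connected cubic graph will do. Subdivide each edge once, and call the result a \emph{core}. It has $5b$ vertices and $6b$ edges, and all its resistances are at most an absolute constant $\rho$. Among the $3b$ subdivision vertices, select distinct vertices $x,y,u_1,\dots,u_b,v_1,\dots,v_b$.

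\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g=Ck$ for a large integer constant $C$. Put $b=\lfloor n/(15g)\rfloor$, which is at least $2$ if $c$ is small, and put $e=\min\{b,\lfloor m/n\rfloor\}$. Call $(u_i,v_{i+j})$ a \emph{slot} for $i\in[b]$ and $0\le j<e$, with indices modulo $b$. There are $M=eb=\Theta(Q(k))$ slots.

A gadget consists of two cores, the second written with primes, and the edge $(x,x')$. Each slot $(u,v)$ contributes two more edges. They are $(u,v),(u',v')$ if the slot is \emph{straight}, and $(u,v'),(u',v)$ if it is \emph{crossed}. The two choices use the same positions in the adjacency lists. Take $g$ gadgets and join $y'$ in each to $y$ in the next. The graph is simple and connected, with $10bg\le n$ vertices and at most $15ebg\le m$ edges. Its maximum degree is $e+2$, which is $3$ when $m=n$.

If a gadget has no crossed slot, then $(x,x')$ is a bridge and has resistance $1$. Otherwise a flow through the two cores and a crossing edge gives a parallel route of energy at most $2\rho+1$. In that case $R_G(x,x')\le1-1/(2\rho+2)$. With $\epsilon_0=1/(4\rho+4)$, a correct estimate distinguishes the two cases.

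Cross each slot independently with probability $p$, where $(1-p)^M=1/2$. Note that $p\le1/M$. Let $\delta=1/100$, and suppose that the query algorithm makes at most $\delta^2M$ queries. By averaging, we can fix all coins, including those of the preprocessing, so that the expected fraction of correctly classified gadgets is at least $0.6$.

Now fix an arbitrary string as the index, independently of the graph. Run the query algorithm on all $g$ gadgets, cutting each run off after $\delta^2M$ queries. A query depends on the state of at most one slot, and we reveal that state. So at most $\delta^2Mg$ slots are inspected, and at most $\delta g$ gadgets have more than $\delta M$ inspected slots. The number of crossed slots found is dominated by a binomial variable of mean at most $\delta^2g$. It exceeds $\delta g$ with probability $2^{-\Omega(g)}$.

Condition on the revealed states, which determine all $g$ answers. The gadgets remain independent. Consider a gadget with at most $\delta M$ inspected slots, all of them straight. It has no crossed slot with probability between $1/2$ and $2^{-(1-\delta)}<0.51$. So its answer is correct with probability at most $0.51$. By Hoeffding's inequality, at most $0.53g$ of these gadgets are classified correctly, except with probability $2^{-\Omega(g)}$. Altogether, more than $0.55g$ answers are correct with probability $2^{-\Omega(g)}$.

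There are at most $2^{k+1}$ index strings. For large $C$, a union bound shows that with probability $0.99$ no string gives more than $0.55g$ correct answers. The expected fraction of correct answers is then at most $0.56$, a contradiction.
\end{proof}

\section{Eigenvalues of General Graphs}\label{sec:eig}

In this section we prove Theorem~\ref{thm:eig}. Small eigenvalues are detected by long closed walks, which may visit many vertices. A closed walk with many vertices, however, can be found from many starting points. So it is enough to follow it with a small probability from each one.

For $Z\subseteq V$, let $W_Z$ be the principal submatrix of the lazy walk matrix $(I+D^{-1}A)/2$ on $V\setminus Z$. Let $w$ be a positive weight function on $V$, and let $c_1,\dots,c_\Lambda$ be real numbers. One \emph{trial} proceeds as follows.
\begin{enumerate}
\item Draw $v\in V$ and $\eta\in(0,1]$ uniformly.
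\item Run the lazy walk from $v$ for at most $\Lambda$ steps. Abort as soon as it is in $Z$, or the set of visited vertices has weight above $w(v)/\eta$.
\item Let $1\le j_1<j_2<\cdots$ be the times at which the walk is at $v$ before any abort. Output $Y=n\sum_i j_ic_{j_i}/i$.
\end{enumerate}

\begin{lemma}\label{lem:loops}
If $|c_j|\le\gamma/j$ for all $j$, then for every fixed $Z$,
\[
\E Y=\sum_jc_j\Tr(W_Z^j),\qquad \E Y^2\le n\gamma(1+\ln\Lambda)\sum_j|c_j|\Tr(W_Z^j).
\]
For $w=d$, a trial makes $O((m/n)\log n)$ queries in expectation. For $w=1$, if $Z$ contains each vertex independently with probability $p$, it makes $O(1/p)$ queries in expectation over $Z$ and the trial.
\end{lemma}

\begin{proof}
The trace $\Tr(W_Z^j)$ is the sum of the probabilities $P(\mathbf v)$ of the closed walks $\mathbf v=(v_0,\dots,v_j=v_0)$ that avoid $Z$. Let $S(\mathbf v)$ be the vertex set of such a walk, and let $\nu(\mathbf v)$ be the number of $i\in[j]$ with $v_i=v_0$. Define
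\[
\mu(\mathbf v)=\frac{w(v_0)}{\nu(\mathbf v)\,w(S(\mathbf v))}.
\]
Cyclic shifts are bijections on closed walks, and they preserve $P$ and $S$. The values of $\mu$ over the $j$ shifts of a walk sum to $1$. Therefore
\[
\Tr(W_Z^j)=j\sum_{\mathbf v}P(\mathbf v)\mu(\mathbf v).
\]
A trial follows $\mathbf v$ without aborting with probability $\frac1nP(\mathbf v)\,w(v_0)/w(S(\mathbf v))$. It then collects $njc_j/\nu(\mathbf v)$ at time $j$. This gives the formula for $\E Y$. The same calculation gives $\E|Y|\le\sum_j|c_j|\Tr(W_Z^j)$, and $|Y|\le n\gamma(1+\ln\Lambda)$ always. The bound on $\E Y^2$ follows.

For $w=d$, the trial makes $O(\min\{d(v)/\eta,m\})$ distinct queries, which has expectation $O((m/n)\log n)$. For $w=1$, let $H$ be the number of distinct vertices visited before any abort. The trial makes $O(H^2+1)$ queries, and $\Pr[H\ge i]\le(1-p)^i/i$. Hence $\E H^2=\sum_i(2i-1)\Pr[H\ge i]\le2/p$.
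\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Put each vertex into $Z$ independently with probability $k/(40n)$. With probability $0.95$ we have $|Z|\le k/2$, and we assume this when analyzing the output. The eigenvalues of $W_Z$ lie in $[0,1]$. Write them as $1-\lambda_i'/2$ with $\lambda'_i$ nondecreasing. By Cauchy interlacing, $\lambda_i\le\lambda_i'\le\lambda_{i+|Z|}$.

Let $F(y)$ be the probability of at least $a$ successes in $2a-1$ independent trials with success probability $y$. On $[0,1]$ it is increasing and satisfies $y^a\le F(y)\le(4y)^a$. Also $F(y)\ge y$ for $y\ge1/2$. It is a polynomial whose monomials have degrees from $a$ to $2a-1$, and the absolute values of its coefficients sum to at most $9^a$. For an integer $T\ge1$, put
\[
\Phi(T)=\frac1T\sum_{T<i\le2T}\Tr\,F(W_Z^i),\qquad\beta=2\ln4+\frac2a\ln\frac{10n}{k}.
\]
We use two properties of $\Phi$.
\begin{enumerate}
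\item If $T\lambda_{2k}\le0.1$, then at least $1.5k$ eigenvalues of each $W_Z^i$ in the sum are at least $1-T\lambda_{2k}\ge0.9$. So $\Phi(T)\ge1.35k$.
\item If $T\lambda_k\ge\beta$, then all but at most $k$ eigenvalues of each $W_Z^i$ are at most $e^{-\beta/2}$. Since $F(e^{-\beta/2})\le k/(10n)$, we get $\Phi(T)\le1.1k$.
\end{enumerate}

Expand $\Phi(T)=\sum_jc_j\Tr(W_Z^j)$, where $1\le j\le4aT$. Then $|c_j|\le9^a/T\le4a9^a/j$. All monomials of $F$ have degree at least $a$, and $F(y)\ge y^a$, so
\[
\sum_j|c_j|\Tr(W_Z^j)\le\frac{9^a}{T}\sum_{T<i\le2T}\Tr(W_Z^{ai})\le9^a\Phi(T).
\]
Consider the $O(\log n)$ powers of two $T\le2\beta n^3$. By Lemma~\ref{lem:loops}, one trial estimates $\Phi(T)$ without bias and with variance at most $2^{O(a)}n\log n\cdot\Phi(T)$. Average $2^{O(a)}(n/k)\log^2n$ trials for each $T$. By Chebyshev's inequality and a union bound, with probability $0.95$ every average is within $0.05\max\{k,\Phi(T)\}$ of $\Phi(T)$.

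Let $T^*$ be the least $T$ whose average is at most $1.2k$. It exists by the second property, because $\lambda_k\ge n^{-3}$. Output $\hat\lambda=1/(10T^*)$. The first property gives $T^*\lambda_{2k}>0.1$, so $\hat\lambda\le\lambda_{2k}$. If $T^*>1$, the second property applied to $T^*/2$ gives $T^*\lambda_k<2\beta$. This also holds if $T^*=1$, since $\lambda_k\le2$. Thus $\hat\lambda\ge\lambda_k/(20\beta)$.

With the better choice of $w$, a trial makes $\tilde O(\min\{m/n,n/k\})$ queries in expectation. The expected total is therefore $2^{O(a)}\tilde O(Q(k))$. Stopping at $20$ times this bound adds at most $0.05$ to the failure probability.
\end{proof}

\section{Total Effective Resistance}\label{sec:total}

Finally we prove Theorem~\ref{thm:total}. An upper bound on $\lambda_k$ gives a lower bound on $R_{tot}(G)$. In the other direction, a lower bound on $\lambda_{2k}$ limits the diameter and hence $R_{tot}(G)$. Diameter bounds of the following kind are classical \cite{CGY}, and we include a short proof.

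\begin{claim}\label{clm:diam}
For $1\le k\le n/2$, the diameter of $G$ is $O(k\log n/\sqrt{\lambda_{2k}})$.
\end{claim}

\begin{proof}
Let $r=\lfloor\mathrm{diam}(G)/(4k)\rfloor$. If $r=0$, the claim follows from $\lambda_{2k}\le2$. Otherwise choose $2k$ centers on a shortest path, at pairwise distance at least $2r$. Put $\theta=(\ln n)/r$. For a center $x$, let $g(v)=e^{-\theta\,\mathrm{dist}(v,x)}$ and $f=\max\{g-1/n,0\}$. On an edge $(u,v)$ we have $|f(u)-f(v)|\le\theta\max\{g(u),g(v)\}$. Since $f^\top Df\ge1/4$ and $2m\le n^2$,
\[
f^\top Lf\le\theta^2g^\top Dg\le2\theta^2\big(f^\top Df+2m/n^2\big)\le10\theta^2f^\top Df .
\]
The supports of the $2k$ functions $f$ are disjoint, and no edge joins two of them. The Courant--Fischer theorem gives $\lambda_{2k}\le10\theta^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
\emph{Upper bound.} For $2\le k\le n/2$, apply Theorem~\ref{thm:eig} with $a=1$. With $\tilde O(n/k)$ queries it gives $\lambda_k/\alpha\le\hat\lambda\le\lambda_{2k}$, for a known $\alpha=O(\log n)$. Output
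\[
X=\frac nd\max\Big\{\frac{n-1}{2},\ \frac{k-1}{\alpha\hat\lambda}\Big\}.
\]
Since $\lambda_i(L)\le d\lambda_i$, Property 1 of Lemma~\ref{lem:facts} gives $X\le R_{tot}(G)$. A maximum is at least a geometric mean, so $X=\Omega\big(n\sqrt{nk/(\alpha\hat\lambda)}\big)$. By Claim~\ref{clm:diam},
\[
R_{tot}(G)\le n^2\,\mathrm{diam}(G)=O\big(n^2k\log n/\sqrt{\hat\lambda}\big)=O\big(\sqrt{nk}\,\log^{3/2}n\big)\cdot X .
\]
So $X$ is an $\ell$-approximation for $k=\lfloor c_1\ell^2/(n\log^3n)\rfloor$, where $c_1$ is a small constant. If this $k$ is less than $2$, read the whole graph instead. In both cases the number of queries is $\tilde O(\min\{n,(n/\ell)^2\})$.

\emph{Lower bound.} Let $b=\lfloor c_2\min\{n,(n/\ell)^2\}\rfloor$ for a small constant $c_2$, and let $g=2\lfloor n/(12b)\rfloor$. For large $n$ and sufficiently small $c$, we have $b\ge3$ and $g\ge4$. Take $g$ cores from Section~\ref{sec:lower}, and add the matching $(u_i,v_i)$, $i\in[b]$, inside each. Join $y$ in each core to $x$ in the next by a path of $\lceil\sqrt b\,\rceil$ edges. The resulting graph $G$ has at most $6gb\le n$ vertices and maximum degree $3$. The first and last quarters of the cores are separated by $\Omega(g\sqrt b)$ bridges. Hence
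\[
R_{tot}(G)=\Omega\big((gb)^2\cdot g\sqrt b\big).
\]

Next we define a random graph $G'$. Identify the cores with the vertices of a cubic expander $H$ on $g$ vertices. In each core, assign a separate list of $\lfloor b/3\rfloor$ matching edges to each of the three incident edges of $H$. For each edge of $H$, pick a uniformly random position in its two lists. Cross the two matching edges at that position, as in Section~\ref{sec:lower}.

Any two core vertices have resistance $O(1)$ in $G'$. Within one core this is clear. For different cores, take a unit flow of energy $O(1)$ between them in $H$, and send the flow of each edge of $H$ along one of its crossing edges. Inside each core this leaves a balanced demand on at most four vertices. Such a demand can be routed with energy at most $\rho$ times its squared $\ell_1$ norm. These energies sum to $O(1)$.

The other $O(g\sqrt b)$ vertices lie within distance $O(\sqrt b)$ of a core. Therefore
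\[
R_{tot}(G')=O\big((gb)^2+gb\cdot g\sqrt b\cdot\sqrt b\big)=O\big((gb)^2\big).
\]
The ratio $R_{tot}(G)/R_{tot}(G')$ is $\Omega(g\sqrt b)=\Omega(n/\sqrt b)$. It exceeds $\ell$ when $c_2$ is small, so no output is valid for both graphs.

Run an algorithm on $G$ and $G'$ with the same coins. Each query of the run on $G$ has a different answer in $G'$ with probability at most $1/\lfloor b/3\rfloor$. To succeed with probability $0.6$ on both graphs, the two runs must differ with probability at least $0.2$. This requires $\Omega(b)=\Omega(\min\{n,(n/\ell)^2\})$ queries.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ach} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 2003.

\bibitem{AKP} A.~Andoni, R.~Krauthgamer and Y.~Pogrow. On solving linear systems in sublinear time. \emph{ITCS}, 2019.

\bibitem{BKM} V.~Braverman, A.~Krishnan and C.~Musco. Sublinear time spectral density estimation. \emph{STOC}, 2022.

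\bibitem{CCP} D.~Cai, X.~Chen and P.~Peng. Effective resistances in non-expander graphs. \emph{ESA}, 2023. arXiv:2307.01218.

\bibitem{CRT} B.~Chazelle, R.~Rubinfeld and L.~Trevisan. Approximating the minimum spanning tree weight in sublinear time. \emph{SIAM J. Comput.}, 2005.

\bibitem{CGY} F.~Chung, A.~Grigor'yan and S.-T.~Yau. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. \emph{Adv. Math.}, 1996.

\bibitem{CKSV} D.~Cohen-Steiner, W.~Kong, C.~Sohler and G.~Valiant. Approximating the spectrum of a graph. \emph{KDD}, 2018.

\bibitem{CWY} G.~Cui, Z.~Wei and M.~Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

\bibitem{DGGP} D.~Durfee, Y.~Gao, G.~Goranci and R.~Peng. Fully dynamic spectral vertex sparsifiers and applications. \emph{STOC}, 2019.

\bibitem{DKS} R.~V.~Dwaraknath, I.~Karmarkar and A.~Sidford. Towards optimal effective resistance estimation. \emph{NeurIPS}, 2023.

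\bibitem{Fri} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 2008.

\bibitem{GKPZZ} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao and G.~Z\"ocklein. Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247, 2026.

\bibitem{JS} A.~Jambulapati and A.~Sidford. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. \emph{SODA}, 2018.

\bibitem{LL} G.~Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem{LS} L.~Li and S.~Sachdeva. A new approach to estimating effective resistances and counting spanning trees in expander graphs. \emph{SODA}, 2023.

\bibitem{Liao} M.~Liao, J.~Zhou, R.-H.~Li, Q.~Dai, H.~Chen and G.~Wang. Efficient and provable effective resistance computation on large graphs: an index-based approach. \emph{SIGMOD}, 2024.

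\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{PLYG} P.~Peng, D.~Lopatta, Y.~Yoshida and G.~Goranci. Local algorithms for estimating effective resistance. \emph{KDD}, 2021.

\bibitem{SS} D.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 2011.

\bibitem{ST} D.~Spielman and S.-H.~Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 2014.

\bibitem{YLLW} Y.~Yang, R.-H.~Li, M.~Liao and G.~Wang. Improved algorithms for effective resistance computation on graphs. \emph{COLT}, 2025.

\bibitem{Yao} A.~C.-C.~Yao. Coherent functions and program checkers. \emph{STOC}, 1990.

\end{thebibliography}

\end{document}
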